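# A short proof of the strong oracle property of folded concave penalized estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Xue and Zou (2014) proved that, for any convex loss, the local linear approximation algorithm moves from a good initial value to the oracle estimator in one step and then stays there, provided the oracle estimator is regular. We obtain both assertions at once, under the original hypotheses, from one two-sided inequality. The convexity bound behind it also controls the score at the oracle estimator through the minimum of the oracle problem and the loss at finitely many nonrandom points. This removes the hardest part of the original analysis, the study of the subgradient process in quantile regression, and weakens the condition on the tuning parameter there. We also recover the probability bounds for linear regression, logistic regression and precision matrix estimation, without a fixed-point theorem.

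## 1. Introduction

Folded concave penalties such as the SCAD [Fan and Li (2001)] and the MCP [Zhang (2010)] select variables without shrinking large coefficients. The price is a nonconvex objective, so a guarantee for some local minimizer need not apply to the one that is computed. The local linear approximation (LLA) algorithm [Zou and Li (2008)] defines a specific estimator through a sequence of weighted $\ell_1$ problems. Fan, Xue and Zou (2014), henceforth FXZ, showed that it reaches the oracle estimator and stops there with probability at least $1-\delta_0-\delta_1-\delta_2$. Here $\delta_0$ concerns the initial value, while $\delta_1$ and $\delta_2$ concern the score and the size of the oracle estimator.

Their argument has a general part and a model-specific part. The general part writes down two weighted problems, one for reaching the oracle and one for staying there. It bounds the objective gap coordinate by coordinate and examines the case of equality. The model-specific part, which is much longer, bounds $\delta_1$ and $\delta_2$. It uses Brouwer's theorem for logistic regression and again for precision matrices. For quantile regression it counts interpolated observations, splits the subgradient into four terms and imports a uniform deviation lemma from Wang, Wu and Li (2012).

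Later work has mainly extended the theory. Fan et al. (2018) and Tan, Wang and Zhou (2022) treat weaker signals by multistep contraction arguments. These need local curvature, which the second paper obtains by smoothing the quantile loss. Carmichael (2021) proves the strong oracle property for a spectral penalty and also uses Brouwer's theorem. We know of no earlier proof for an arbitrary convex loss that is simpler than that of FXZ.

In this paper we use the supporting hyperplane of the loss at the oracle estimator in two ways. Evaluated at a competing solution, it proves the general theorem in one display. Evaluated at coordinate perturbations of the true parameter, it bounds the oracle score without computing it. The original general proof is already short and uses the same hyperplane, so the gain there is fewer steps rather than a new principle. The larger gain comes from the second use. Bounds on $\delta_0$ depend on the choice of initial estimator, and we do not revisit them.

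We write $\|\cdot\|_{\max}$ and $\|\cdot\|_{\min}$ for the largest and smallest absolute entry, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms. The largest absolute row sum of a matrix is $\|\cdot\|_{\ell_\infty}$. The $j$th unit vector is $e_j$, and $x\wedge y=\min\{x,y\}$.

## 2. Main results

Let $\beta^\star\in\mathbb R^p$ have support $\mathcal A$ of size $s$, and let $\ell_n$ be a convex loss, possibly nondifferentiable. The oracle estimator is
$$
\hat\beta^{o}=\arg\min\{\ell_n(\beta):\beta_{\mathcal A^c}=0\}. \tag{1}
$$
As in FXZ, this minimizer is assumed unique, and $g$ denotes a subgradient of $\ell_n$ at $\hat\beta^o$ satisfying the first-order condition $g_{\mathcal A}=0$. Thus $\|g\|_{\max}$ is their $\|\nabla_{\mathcal A^c}\ell_n(\hat\beta^{o})\|_{\max}$. Since $g'\hat\beta^o=0$, the definition of a subgradient reads
$$
g'\beta\le \ell_n(\beta)-\ell_n(\hat\beta^o)\qquad\text{for all }\beta. \tag{2}
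$$

A folded concave penalty $P_\lambda$ has constants $a_1>0$ and $a>a_2>0$ for which
$$
P_\lambda'(t)\ge a_1\lambda\quad(0\le t\le a_2\lambda),\qquad P_\lambda'(t)=0\quad(t\ge a\lambda), \tag{3}
$$
where $P'_\lambda(0)=P'_\lambda(0+)$. We use no other property of the penalty. An LLA step from a point $b$ minimizes
$$
\ell_n(\beta)+\sum_j P_\lambda'(|b_j|)\,|\beta_j| \tag{4}
$$
over $\beta$. The algorithm repeats this step, starting from $\hat\beta^{\rm initial}$. Put $a_0=1\wedge a_2$. The signal condition is

**(A0)** $\|\beta^\star_{\mathcal A}\|_{\min}>(a+1)\lambda$.

The following statement combines Theorems 1 and 2 of FXZ.

**Theorem 1.** *Suppose $\|g\|_{\max}<a_1\lambda$. Then $\hat\beta^o$ is the unique minimizer of (4) in each of the following cases:*

*(a) (A0) holds and $\|b-\beta^\star\|_{\max}\le a_0\lambda$;*

*(b) $b=\hat\beta^o$ and $\|\hat\beta^o_{\mathcal A}\|_{\min}>a\lambda$.*

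Define
$$
\begin{aligned}
\delta_0&=\Pr(\|\hat\beta^{\rm initial}-\beta^\star\|_{\max}>a_0\lambda),\\
\delta_1&=\Pr(\|g\|_{\max}\ge a_1\lambda),\\
\delta_2&=\Pr(\|\hat\beta^o_{\mathcal A}\|_{\min}\le a\lambda).
\end{aligned}
$$
A union bound gives their Corollaries 1 and 2.

**Corollary 1.** *Under (A0), the first LLA iterate equals $\hat\beta^o$ with probability at least $1-\delta_0-\delta_1$. The first and all later iterates equal $\hat\beta^o$ with probability at least $1-\delta_0-\delta_1-\delta_2$.*

**Remark 1.** Theorem 1 is an instance of exact penalization: an $\ell_1$ penalty enforces a constraint once its weight exceeds the size of a Lagrange multiplier [see Han and Mangasarian (1979)]. Here the constraint is $\beta_{\mathcal A^c}=0$ and the multiplier is $-g_{\mathcal A^c}$. If (1) has several solutions, the same proof shows that they are exactly the minimizers of (4).

**Remark 2.** Inequality (2) also helps to verify the hypothesis of Theorem 1. Since $g'\beta^\star=0$, taking $\beta=\beta^\star\pm te_j$ with $t>0$ gives
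$$
t\|g\|_{\max}\le\max_{j\in\mathcal A^c,\ \pm}\ \ell_n(\beta^\star\pm te_j)-\ell_n(\hat\beta^o). \tag{5}
$$
The $2(p-s)$ test points are nonrandom, and the oracle enters the right side only through its loss. This adapts the classical bound on a multiplier by the objective gap at a Slater point [see Nedić and Ozdaglar (2009)].

## 3. Theoretical examples

We now treat the four models of FXZ. Throughout, (A0) holds and
$$
r=\|\beta^\star_{\mathcal A}\|_{\min}-a\lambda .
$$
Note that $\|\hat\beta^o-\beta^\star\|_{\max}<r$ implies $\|\hat\beta^o_{\mathcal A}\|_{\min}>a\lambda$. In the regression models, $X$ is a fixed $n\times p$ design with rows $x_i'$ and columns $x_{(j)}$. We put $M=\max_j\|x_{(j)}\|_2^2/n$ and let $\lambda_{\min}>0$ be the smallest eigenvalue of $X_{\mathcal A}'X_{\mathcal A}/n$.

### 3.1. Sparse linear regression

Let $y=X\beta^\star+\varepsilon$ and $\ell_n(\beta)=\|y-X\beta\|_2^2/(2n)$. The errors are independent, with $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

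**Theorem 2** (FXZ, Theorem 3). *In this model,*
$$
\delta_1\le2(p-s)\exp\Big(-\frac{a_1^2n\lambda^2}{2M\sigma^2}\Big),\qquad
\delta_2\le2s\exp\Big(-\frac{n\lambda_{\min}r^2}{2\sigma^2}\Big).
$$

The original calculation is direct, and we include it only for completeness.

### 3.2. Sparse logistic regression

Let $\psi(t)=\log(1+e^t)$, and let the $y_i$ be independent Bernoulli variables with means $\psi'(x_i'\beta^\star)$. The loss is $\ell_n(\beta)=n^{-1}\sum_i\{\psi(x_i'\beta)-y_ix_i'\beta\}$. With $H=\nabla^2\ell_n(\beta^\star)$, put
$$
Q_1=\max_j\lambda_{\max}\Big(\frac1n\sum_i|x_{ij}|\,x_{i\mathcal A}x_{i\mathcal A}'\Big),\quad
Q_2=\|H_{\mathcal{AA}}^{-1}\|_{\ell_\infty},\quad
Q_3=\|H_{\mathcal A^c\mathcal A}H_{\mathcal{AA}}^{-1}\|_{\ell_\infty}.
$$

**Theorem 3** (FXZ, Theorem 4). *Set $K=Q_2$, $L=Q_3$, $\eta_0=1/(Q_1Q_2^2s)$ and $\pi(t)=2e^{-2nt^2/M}$. Then*
$$
\delta_1\le s\,\pi\Big(\eta_0\wedge\frac{a_1\lambda}{4L+2}\Big)+(p-s)\,\pi\Big(\frac{a_1\lambda}2\Big),\qquad
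\delta_2\le s\,\pi\Big(\eta_0\wedge\frac r{2K}\Big). \tag{6}
$$

The right sides are exactly their $\delta_1^{\rm logit}$ and $\delta_2^{\rm logit}$.

### 3.3. Sparse precision matrix estimation

Let $\hat\Sigma$ be the sample covariance of $n$ independent Gaussian vectors with covariance $\Sigma=(\Theta^\star)^{-1}$. The loss is $\ell_n(\Theta)=\operatorname{tr}(\hat\Sigma\Theta)-\log\det\Theta$ for $\Theta\succ0$. Parameters are now symmetric matrices with the entrywise inner product. The numbers $p$ and $s$ count the entries and the nonzero entries of $\Theta^\star$ on or above the diagonal. The diagonal is unpenalized. It lies in $\mathcal A$, where the weights in Theorem 1 vanish anyway.

Let $d$ be the largest number of nonzero entries in a row of $\Theta^\star$. With $H=\Sigma\otimes\Sigma$, put
$$
K_1=\|\Sigma\|_{\ell_\infty},\qquad K_2=\|H_{\mathcal{AA}}^{-1}\|_{\ell_\infty},\qquad K_3=\|H_{\mathcal A^c\mathcal A}H_{\mathcal{AA}}^{-1}\|_{\ell_\infty}.
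$$
Like FXZ, we state the result in terms of the positive constants $C_0,c_0,\nu_0$ of the standard Gaussian tail bound [Bickel and Levina (2008)],
$$
\Pr(|\hat\Sigma_{jk}-\Sigma_{jk}|\ge t)\le C_0e^{-c_0nt^2},\qquad 0<t\le\nu_0. \tag{7}
$$

**Theorem 4** (FXZ, Theorem 6). *The bounds (6) hold with*
$$
K=K_2,\quad L=K_3,\quad \eta_0=\frac1{6K_1K_2d}\wedge\frac1{6K_1^3K_2^2d},\quad \pi(t)=C_0e^{-c_0nt^2},
$$
*provided the arguments of $\pi$ are at most $\nu_0$.*

These are their $\delta_1^G$ and $\delta_2^G$. The original proof applies (7) at the same points, so it needs the same proviso.

### 3.4. Sparse quantile regression

Let $y=X\beta^\star+\varepsilon$, where the errors are independent with distribution functions $F_i$ and $F_i(0)=\tau\in(0,1)$. Their densities are assumed to lie between fixed constants $0<f_{\min}\le f_{\max}$ on a fixed interval $[-u_0,u_0]$. The loss is $\ell_n(\beta)=n^{-1}\sum_i\rho_\tau(y_i-x_i'\beta)$, where $\rho_\tau(u)=u(\tau-I_{\{u\le0\}})$. Put
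$$
M_{\mathcal A}=\frac1s\max_i\|x_{i\mathcal A}\|_2^2,\qquad m=\max_{i,\ j\in\mathcal A^c}|x_{ij}|,\qquad \bar f=\max\{f_{\max},1/u_0\}.
$$

**Theorem 5.** *Suppose $(M_{\mathcal A}s)^{1/2}r\le u_0$, and define $\omega>0$ by*
$$
\omega^2=\lambda_{\min}r^2\wedge\frac{a_1^2\lambda^2}{4f_{\min}\bar fm^2}.
$$
*The first and all later LLA iterates equal $\hat\beta^o$ with probability at least*
$$
1-\delta_0-2^{s/2}\exp\Big(-\frac{nf_{\min}^2\omega^2}{16}\Big)-2(p-s)\exp\Big(-\frac{a_1^2n\lambda^2}{2m^2}\Big). \tag{8}
$$

**Corollary 2.** *Suppose also that $mM_{\mathcal A}s=o(\lambda\sqrt{n/\log n})$ and that $M_{\mathcal A}$ is bounded away from zero. For large $n$, the probability in Theorem 5 is at least*
$$
1-\delta_0-n^{-1/2}-2(p-s)\exp\Big(-\frac{a_1^2n\lambda^2}{2m^2}\Big)-\delta_2^Q,
\qquad
\delta_2^Q=4\exp\Big(-\frac{n\lambda_{\min}^2f_{\min}^2r^2}{72M_{\mathcal A}s}\Big).
$$

**Remark 3.** Corollary 2 gives the conclusion of Theorem 7 of FXZ. Their bound has $4n^{-1/2}$ in place of $n^{-1/2}$, has $32m^2$ in place of $2m^2$, and subtracts one further term. The lower bound on $M_{\mathcal A}$ holds for standardized columns, where $M_{\mathcal A}\ge1$. It is not in their statement, but it is implicit in their proof. Their calculation of the term $4n^{-1/2}$ gives $4n^{-\lambda_{\min}^2f_{\min}^2/2}$, so it uses $\lambda_{\min}f_{\min}\ge1$, and $M_{\mathcal A}\ge\lambda_{\min}$ always holds.

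**Remark 4.** For a bounded design with $\lambda_{\min}$ bounded away from zero, both exponential terms in (8) vanish when $\lambda\gg\sqrt{(s+\log p)/n}$. The original theorem also requires $\lambda\gg s\sqrt{\log n/n}$.

## 4. Technical proofs

### 4.1. Proof of Theorem 1

In both cases, $|b_j|>a\lambda$ on $\mathcal A$ and $|b_j|\le a_2\lambda$ on $\mathcal A^c$. By (3), the weights in (4) vanish on $\mathcal A$ and are at least $a_1\lambda$ on $\mathcal A^c$. In particular, (4) equals $\ell_n(\hat\beta^o)$ at $\hat\beta^o$. Any $\beta$ at which (4) is no larger satisfies
$$
a_1\lambda\|\beta_{\mathcal A^c}\|_1\ \le\ \ell_n(\hat\beta^o)-\ell_n(\beta)\ \le\ \|g\|_{\max}\|\beta_{\mathcal A^c}\|_1,
$$
where the second inequality follows from (2). Since $\|g\|_{\max}<a_1\lambda$, all three quantities are zero. So $\beta$ solves (1), and $\beta=\hat\beta^o$. ∎

This proves the general theorem in full. The remaining subsections concern the examples. They use the inequality of Hoeffding (1963): a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by at least $z>0$ with probability at most $\exp(-2z^2/\sum_il_i^2)$.

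### 4.2. Proof of Theorem 2

Let $\Pi$ be the orthogonal projection onto the column space of $X_{\mathcal A}$. Then
$$
g=-n^{-1}X'(I-\Pi)\varepsilon,\qquad \hat\beta^o_{\mathcal A}-\beta^\star_{\mathcal A}=(X_{\mathcal A}'X_{\mathcal A})^{-1}X_{\mathcal A}'\varepsilon.
$$
The coordinates have the form $v'\varepsilon$, with $\|v\|_2^2\le M/n$ in the first vector and $\|v\|_2^2\le1/(n\lambda_{\min})$ in the second. Apply the Chernoff bound $\Pr(|v'\varepsilon|\ge t)\le2\exp\{-t^2/(2\sigma^2\|v\|_2^2)\}$ with $t=a_1\lambda$ and $t=r$, and sum over $\mathcal A^c$ and $\mathcal A$, respectively. ∎

### 4.3. Proof of Theorems 3 and 4

Both losses are smooth on an open convex domain, and the $\mathcal A\times\mathcal A$ block of the Hessian is positive definite throughout it. Write $\xi=\nabla\ell_n(\beta^\star)$ and define $R$ by
$$
\nabla\ell_n(\beta^\star+\Delta)=\xi+H\Delta+R(\Delta).
$$
We keep this linearization from FXZ. Their two fixed-point constructions are replaced by one continuation argument, a standard device for nonlinear equations [Ortega and Rheinboldt (1970)]. Kuchibhotla (2018) obtains related deterministic bounds from Banach's theorem.

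**Lemma 1.** *Let $\eta>\|\xi_{\mathcal A}\|_{\max}$. Suppose $R$ is defined and satisfies $\|R\|_{\max}\le\eta$ on the cube $B=\{\Delta:\Delta_{\mathcal A^c}=0,\ \|\Delta\|_{\max}\le2K\eta\}$. Then*
$$
\|\hat\beta^o-\beta^\star\|_{\max}<2K\eta,\qquad \|g\|_{\max}\le\|\xi_{\mathcal A^c}\|_{\max}+(2L+1)\eta.
$$

*Proof.* For $t\in[0,1]$, consider the equation $\nabla_{\mathcal A}\ell_n(\beta^\star+\Delta)=(1-t)\xi_{\mathcal A}$. Any solution in $B$ satisfies
$$
\Delta_{\mathcal A}=-H_{\mathcal{AA}}^{-1}\{t\xi_{\mathcal A}+R_{\mathcal A}(\Delta)\},
$$
so $\|\Delta\|_{\max}<2K\eta$ and it lies in the relative interior of $B$. The set of $t$ with a solution in $B$ is therefore open in $[0,1]$, by the inverse function theorem. It is closed by compactness and contains $0$, so it contains $1$. By convexity, the solution at $t=1$ is $\hat\beta^o-\beta^\star$. At that point,
$$
g_{\mathcal A^c}=\xi_{\mathcal A^c}-H_{\mathcal A^c\mathcal A}H_{\mathcal{AA}}^{-1}(\xi_{\mathcal A}+R_{\mathcal A})+R_{\mathcal A^c},
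$$
which gives the second bound. ∎

Apply the lemma with $\eta=\eta_0\wedge\{a_1\lambda/(4L+2)\}$ for $\delta_1$, and with $\eta=\eta_0\wedge\{r/(2K)\}$ for $\delta_2$. A union bound gives (6) once we check the tail bound $\Pr(|\xi_j|\ge t)\le\pi(t)$ and the hypothesis on $R$ for all $\eta\le\eta_0$.

*Logistic regression.* The tail bound is Hoeffding's inequality. Since $|\psi'''|\le1/4$, Taylor's theorem gives, on $B$,
$$
|R_j(\Delta)|\le\frac1{8n}\sum_i|x_{ij}|(x_i'\Delta)^2\le\frac{Q_1s}{8}(2Q_2\eta)^2\le\eta.
$$

*Precision matrices.* Here $\xi=\hat\Sigma-\Sigma$, so the tail bound is (7). On $B$ we have $\|\Sigma\Delta\|_{\ell_\infty}\le\kappa:=2K_1K_2d\eta\le1/3$. The similar matrix $\Sigma^{1/2}\Delta\Sigma^{1/2}$ thus has spectral radius at most $1/3$, so $\Theta^\star+\Delta\succ0$.

Multiplying $R=\Sigma-\Sigma\Delta\Sigma-(\Theta^\star+\Delta)^{-1}$ on the left by $I+\Sigma\Delta$ and rearranging gives $R=-\Sigma\Delta(R+\Sigma\Delta\Sigma)$. Hence
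$$
\|R\|_{\max}\le\frac{\kappa}{1-\kappa}K_1^2\|\Delta\|_{\max}\le6K_1^3K_2^2d\,\eta^2\le\eta.
$$
This recovers the remainder estimate of Ravikumar et al. (2011) and completes the proof. ∎

### 4.4. Proof of Theorem 5

By (5), uniform control is needed only for the loss on the oracle subspace, and the next lemma supplies it. Its first step is a version of the contraction principle of Ledoux and Talagrand (1991), which we prove directly.

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_n$ be independent random 1-Lipschitz functions on $\mathbb R$, with $\varphi_i(0)=0$ and $E\varphi_i(v)=0$ for all $v$. Let $T$ be the ball of radius $\varrho$ about $0$ in an $s$-dimensional subspace of $\mathbb R^n$, and let $Z=\sup_{u\in T}\sum_i\varphi_i(u_i)$. Then, for $z>0$,*
$$
\Pr(Z\ge z)\le2^{s/2}e^{-z^2/(4\varrho^2)}.
$$

*Proof.* Fix $\theta>0$ and take independent random signs $\zeta_i$. We replace the terms $\varphi_i(u_i)$ by $\zeta_iu_i$, one at a time, and show that $Ee^{\theta Z}$ does not decrease.

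Condition on the other terms and call their sum $S(u)$. Define $c$ and $v$ by the two equations $c\pm v=\sup_T\{S(u)\pm u_i\}$. Then $S(u)\le c-|u_i-v|$, so $S(u)+\varphi_i(u_i)\le c+\varphi_i(v)$ on $T$. The variable $\varphi_i(v)$ is centered and bounded in absolute value by $|v|$. Convexity of the exponential therefore gives
$$
Ee^{\theta\{c+\varphi_i(v)\}}\le\tfrac12e^{\theta(c+v)}+\tfrac12e^{\theta(c-v)},
$$
and the right side is the conditional expectation after the replacement.

After all $n$ replacements the supremum is $\varrho\|\Pi\zeta\|_2$, where $\Pi$ is the orthogonal projection onto the subspace. With $N$ an independent standard Gaussian vector, the inequalities $xy\le x^2+y^2/4$ and $\cosh x\le e^{x^2/2}$ give
$$
e^{-\theta^2\varrho^2}Ee^{\theta Z}\le Ee^{\|\Pi\zeta\|_2^2/4}=Ee^{N'\Pi\zeta/\sqrt2}\le Ee^{\|\Pi N\|_2^2/4}=2^{s/2}.
$$
Apply Markov's inequality with $\theta=z/(2\varrho^2)$. ∎

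Now write
$$
D(\Delta)=\ell_n(\beta^\star+\Delta)-\ell_n(\beta^\star)=\frac1n\sum_ih_i(x_i'\Delta),\qquad h_i(u)=\int_0^u(I_{\{\varepsilon_i\le v\}}-\tau)\,dv.
$$
The variable $h_i(u)$ ranges over an interval of length $|u|$, and the functions $\varphi_i=Eh_i-h_i$ satisfy the hypotheses of Lemma 2. Also $Eh_i(u)=\int_0^u\{F_i(v)-F_i(0)\}\,dv$, and $|F_i(v)-F_i(0)|\le\bar f|v|$ for every $v$. Thus
$$
Eh_i(u)\le\tfrac12\bar fu^2\quad(u\in\mathbb R),\qquad Eh_i(u)\ge\tfrac12f_{\min}u^2\quad(|u|\le u_0). \tag{9}
$$

*The oracle loss.* Consider the ellipsoid $\{\Delta:\Delta_{\mathcal A^c}=0,\ \|X\Delta\|_2^2\le n\omega^2\}$. Its points satisfy $\|\Delta\|_2\le r$, and so $|x_i'\Delta|\le(M_{\mathcal A}s)^{1/2}r\le u_0$. Use (9) and Lemma 2 with $\varrho^2=n\omega^2$ and $z=nf_{\min}\omega^2/2$. Outside an event of probability at most $2^{s/2}e^{-nf_{\min}^2\omega^2/16}$, every point of the ellipsoid satisfies
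$$
D(\Delta)>\tfrac12f_{\min}\big(n^{-1}\|X\Delta\|_2^2-\omega^2\big).
$$
The convex function $D$ is then positive on the boundary and zero at the origin, so $\hat\Delta=\hat\beta^o-\beta^\star$ lies strictly inside. This is the usual localization by convexity [Hjort and Pollard (1993)]. Putting $t=a_1\lambda/(2\bar fm^2)$, we obtain
$$
\|\hat\Delta\|_2<r,\qquad -D(\hat\Delta)<\tfrac12f_{\min}\omega^2\le\tfrac14a_1\lambda t. \tag{10}
$$

*The test points.* For $j\in\mathcal A^c$, (9) gives $ED(\pm te_j)\le\bar fm^2t^2/2=a_1\lambda t/4$. By Hoeffding's inequality, outside an event of probability at most $2(p-s)e^{-a_1^2n\lambda^2/(2m^2)}$,
$$
\max_{j\in\mathcal A^c,\ \pm}D(\pm te_j)\le\tfrac34a_1\lambda t. \tag{11}
$$

Substituting (10) and (11) into (5) gives $\|g\|_{\max}<a_1\lambda$. The first part of (10) gives $\|\hat\beta^o_{\mathcal A}\|_{\min}>a\lambda$. Theorem 1 now yields (8). ∎

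### 4.5. Proof of Corollary 2

Let $\gamma=2^{s/2}e^{-nf_{\min}^2\omega^2/16}$. Since it bounds a probability, it may be replaced by $1\wedge\gamma$ in (8). Note that $\lambda_{\min}\le\operatorname{tr}(X_{\mathcal A}'X_{\mathcal A})/(ns)\le M_{\mathcal A}$. If $\omega^2=\lambda_{\min}r^2$, it follows that
$$
1\wedge\gamma\le\gamma^{1/s}=\sqrt2\exp\Big(-\frac{nf_{\min}^2\lambda_{\min}r^2}{16s}\Big)\le\delta_2^Q.
$$
Otherwise $\gamma=2^{s/2}\exp\{-f_{\min}a_1^2n\lambda^2/(64\bar fm^2)\}$. The hypotheses give $s^2\log n=o(n\lambda^2/m^2)$, so in this case $\gamma\le n^{-1/2}$ for large $n$. ∎

## References

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36** 199–227.

Carmichael, I. (2021). The folded concave Laplacian spectral penalty learns block diagonal sparsity patterns with the strong oracle property. arXiv:2107.03494.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

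Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46** 814–841.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42** 819–849. arXiv:1210.5992.

Han, S.-P. and Mangasarian, O. L. (1979). Exact penalty functions in nonlinear programming. *Math. Program.* **17** 251–269.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, Univ. Oslo.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Nedić, A. and Ozdaglar, A. (2009). Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.* **19** 1757–1780.

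Ortega, J. M. and Rheinboldt, W. C. (1970). *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* **5** 935–980.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *J. R. Stat. Soc. Ser. B* **84** 205–233.

Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.* **107** 214–222.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36** 1509–1533.
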